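# Diffuse AdaGrad: Random Initial Learning Rates Avoid Saddle Points, Random Starting Points Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a small constant learning rate avoids strict saddle points when its starting point is random. The same guarantee has been claimed for AdaGrad, which computes its learning rates from its own trajectory. We show that this guarantee fails. For any hyperparameters, any smoothness constant, and any initial distribution with a density, there is a smooth Morse objective on which AdaGrad converges to a saddle with probability arbitrarily close to one. The scalar and full-matrix variants can also be trapped from open sets. To repair the method, we borrow an idea from AutoGD: treat the learning rate as part of the state, and initialize it at random. All three variants then avoid the strict saddles of every $C^2$ objective almost surely, with no restriction on the learning rate. If scalar or per-coordinate learning rates are rounded to a geometric grid, one random number suffices, and the guarantee extends to DoG and DoWG.

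## 1 INTRODUCTION

First-order methods are routinely applied to nonconvex objectives, where a vanishing gradient does not distinguish a minimum from a saddle. The usual justification is that saddles are unstable. On an $L$-smooth $C^2$ objective, gradient descent (GD) with a constant learning rate below $1/L$ converges to a strict saddle only from a null set of starting points [8, 9].

In practice, learning rates are often computed from past gradients, and AdaGrad [3, 10] is the prototype of such methods. This creates a difficulty for the theory. The classical argument produces one null set for each sequence of learning rates. AdaGrad generates a different sequence from each starting point, and uncountably many null sets can cover a set of positive measure. Whether this can actually happen is the question we address.

In this work we show that it does, however small the learning rate is. We construct objectives on which AdaGrad steers almost all of its initial distribution exactly onto the stable sets of nondegenerate saddles. We then show how to prevent this. The AutoGD method of Surjanovic, Bouchard-Côté and Campbell [16] draws its initial learning rate at random and moves it along a geometric grid, so that the iterate and the learning rate always have a joint density. We transfer this device to AdaGrad in two ways. Each gives almost sure avoidance for every $C^2$ objective, including those with degenerate or non-isolated strict saddles.

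**Related work.** Avoidance results for GD have been extended to learning rate sequences that are fixed in advance [12, 14]. Lee et al. [8] list adaptively chosen step sizes as an open direction. Muşat and Boumal [11] explain why adaptivity lies outside the classical theory, and prove avoidance for a modified Armijo search whose step eventually freezes. They also give an objective on which GD collapses an open set onto a saddle. Such a collapse needs a learning rate of at least $1/L$, which our examples do not.

The closest work is by Antonakopoulos, Mertikopoulos, Piliouras and Wang [1]. They state that scalar, diagonal and full-matrix AdaGrad avoid strict saddles from almost any initial condition. Our counterexamples show that this is false if the initial condition is the starting point and the initial accumulator is fixed, as it is in standard implementations. No upper bound on the learning rate in terms of $L$ restores the statement.

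The counterexamples are our main technical contribution, while the positive results combine known tools. Integrating over the learning rate to rule out singular Jacobians is due to [11, 16], and the union over countably many eventually constant sequences is from [11]. Enlarged state spaces have been used for momentum methods [13] and for continuous-time adaptive methods [2]. The stabilization of AdaGrad's accumulator is known in related settings [1, 17].

## 2 SETUP

We consider an objective $f\in C^2(\mathbb R^d)$ and write $g_t=\nabla f(x_t)$. Given a base learning rate $\eta>0$, a starting point $x_0$, and an initial accumulator $G_0$, AdaGrad iterates

$$
G_{t+1}=G_t+\Pi(g_t),\qquad x_{t+1}=x_t-\eta\,G_{t+1}^{-1/2}g_t. \tag{1}
$$

The variants differ in the map $\Pi$ and in the set $\mathcal G$ of admissible accumulators.

| Variant | $\Pi(g)$ | $\mathcal G$ |
|---|---|---|
| scalar | $\lVert g\rVert^2I$ | positive multiples of $I$ |
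| diagonal | $\mathrm{diag}(g_1^2,\dots,g_d^2)$ | positive diagonal matrices |
| full-matrix | $gg^\top$ | positive definite matrices |

Each $\mathcal G$ is open in its linear span and carries the Lebesgue measure of that span. The *standard initialization* is $G_0=\delta I$ for a fixed $\delta>0$. Under it, no learning rate ever exceeds $\alpha:=\eta/\sqrt\delta$.

A distribution is *diffuse* if it has a Lebesgue density. Other definitions are collected in Appendix A.

## 3 DIFFUSE ADAGRAD

*Diffuse AdaGrad* is the iteration (1) with $(x_0,G_0)$ drawn from a diffuse distribution on $\mathbb R^d\times\mathcal G$. For example, one can take $G_0=\delta\exp(Z)$, where $Z$ is a Gaussian element of the span of $\mathcal G$, independent of $x_0$ and with arbitrarily small variance. No randomness is used after initialization.

Our second method needs only one random number $\gamma>0$. It accepts proposed learning rates $\hat\gamma_{t,i}>0$ from any rule and rounds them to the grid $\{\gamma c^k:k\in\mathbb Z\}$. Here $c>1$ may be as close to one as desired. We initialize $\gamma_{-1,i}=\gamma$.

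> **Algorithm 1: One step on a diffuse grid**
>
> **Require:** iterate $x_t$, previous rates $\gamma_{t-1,i}$, proposals $\hat\gamma_{t,i}$.
>
> 1. For each coordinate $i$:
>    - if $c^{-1}<\hat\gamma_{t,i}/\gamma_{t-1,i}<c$, set $\gamma_{t,i}\gets\gamma_{t-1,i}$;
>    - otherwise, set $\gamma_{t,i}$ to a grid point nearest to $\hat\gamma_{t,i}$ on the logarithmic scale.
> 2. Set $x_{t+1}\gets x_t-\mathrm{diag}(\gamma_{t,1},\dots,\gamma_{t,d})\,g_t$.

The following counterexamples show what can go wrong when only $x_0$ is random.

### 3.1 Importance of the diffuse accumulator: diagonal AdaGrad

We begin with the most widely used variant. Since $L$ can be chosen after $\eta$ and $\delta$, the effective learning rate $\alpha L$ can be arbitrarily small.

**Counterexample 3.1.** *Let $d\ge2$, let $\eta,\delta,L,\epsilon>0$, and let $\nu$ be any diffuse distribution on $\mathbb R^d$. There is an $L$-smooth Morse function $f\in C^\infty(\mathbb R^d)$ with compact sublevel sets such that diagonal AdaGrad with $G_0=\delta I$ and $x_0\sim\nu$ satisfies*

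$$
\mathbb P(x_t\text{ converges to a nondegenerate saddle})\ge1-\epsilon .
$$

The construction uses one coordinate as a clock, which carries a second coordinate $u$ through three phases.

1. *Record.* The gradient increases with $u$, so points with larger $u$ acquire larger accumulators.
2. *Contract.* A shallow well shrinks the differences in $u$, while the differences in the accumulators persist.
3. *Cancel.* A nearly constant gradient pushes $u$ upward. Points that are ahead have smaller learning rates and move less, and all of them land at the same value.

That value is then made a local maximum in $u$. Repeating the pattern periodically captures nearly all of $\nu$.

### 3.2 Importance of the diffuse accumulator: the other variants

The failure is not specific to per-coordinate learning rates.

**Counterexample 3.2.** *Let $\eta,\delta,L>0$, and consider either scalar or full-matrix AdaGrad with $G_0=\delta I$. There are an $L$-smooth $f\in C^\infty(\mathbb R^2)$ with compact sublevel sets, a nondegenerate saddle $x^\star$, and a nonempty open set of starting points from which $x_t\to x^\star$.*

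The scalar case uses the same three phases. In the full-matrix case, the first gradient is recorded in an off-diagonal entry of the accumulator. That entry causes a slow sideways drift, which cancels the initial offset.

## 4 THEORY

We now show that both methods of Section 3 avoid strict saddles. Unless stated otherwise, $\eta>0$ is arbitrary and the only assumption on the objective is $f\in C^2$. Proofs are in Appendix B.

### 4.1 Diffuse accumulators

The results of this subsection hold for all three variants. We first record that the learning rates cannot decay to zero along a bounded trajectory.

**Proposition 4.1.** *If the iterates of (1) are bounded, then $G_t$ converges in $\mathcal G$ and $g_t\to0$. The iterates are bounded whenever $f$ is $L$-smooth with compact sublevel sets.*

A convergent trajectory therefore converges in the joint space $\mathbb R^d\times\mathcal G$, where the dynamics are autonomous.

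**Theorem 4.2.** *The set of $(x_0,G_0)\in\mathbb R^d\times\mathcal G$ from which $x_t$ converges to a strict saddle has measure zero. In particular, diffuse AdaGrad avoids strict saddles almost surely.*

By Fubini's theorem, a random starting point is enough for almost every $G_0$. Section 3 shows that the exceptional set can contain any prescribed $\delta I$.

Under the usual landscape assumptions, we obtain convergence to a minimum.

**Corollary 4.3.** *Let $f$ be $L$-smooth with compact sublevel sets. Suppose that its critical points are isolated, and that each is a local minimum or a strict saddle. Then diffuse AdaGrad converges to a local minimum almost surely.*

The objective in Counterexample 3.1 satisfies these assumptions. On it, an arbitrarily small random perturbation of $G_0$ raises the probability of reaching a local minimum from at most $\epsilon$ to one.

### 4.2 Diffuse grids

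For Algorithm 1, the proposal rule needs no regularity. It may depend on the whole history and on $\gamma$.

**Theorem 4.4.** *Fix $c>1$. For almost every $\gamma>0$ there is a null set $\mathcal N\subset\mathbb R^d$ with the following property. If $x_0\notin\mathcal N$ and the proposals converge in $(0,\infty)^d$, then the iterates of Algorithm 1 do not converge to a strict saddle.*

The condition on the proposals is automatic for a familiar family of rules. With $\Pi$ scalar or diagonal, let

$$
\hat\gamma_{t,i}=\frac{r_t}{\sqrt{v_{t,i}}},\qquad v_{t,i}=\delta+\sum_{s\le t}\omega_s\,\Pi(g_s)_{ii}, \tag{2}
$$

where $\delta\ge0$, $v_{0,i}>0$, and $r_t,\omega_t>0$.

**Corollary 4.5.** *Suppose that $r_t$ and $\omega_t$ have finite positive limits whenever $x_t$ converges. Then, for almost every $\gamma$ and almost every $x_0$, Algorithm 1 with proposals (2) does not converge to a strict saddle.*

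AdaGrad has $r_t=\eta$ and $\omega_t=1$. For the other two rules, fix $r_\epsilon>0$ and let $\bar r_t=\max\{r_\epsilon,\max_{s\le t}\|x_s-x_0\|\}$. DoG [6] has $r_t=\bar r_t$ and $\omega_t=1$, and DoWG [7] has $r_t=\omega_t=\bar r_t^{\,2}$. All three satisfy the hypothesis.

## 5 DISCUSSION

We have shown that a random starting point does not protect AdaGrad from saddles, even with tiny learning rates and a smooth Morse objective. The accumulator remembers the starting point, and this memory can undo the randomization. Making the learning rates random as well, as AutoGD does, restores avoidance for every $C^2$ objective.

Our counterexamples are tailored to $(\eta,\delta)$ and are not real analytic. They establish what can be guaranteed, and do not suggest that trapping is common in practice. We leave two questions open. Does the standard initialization suffice for analytic objectives? Without rounding, does a random scalar $\delta$ suffice for the diagonal and full-matrix variants?

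---

# Supplementary Materials

## A Definitions

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. A critical point is a *strict saddle* if its Hessian has a negative eigenvalue. It is a *nondegenerate saddle* if its Hessian is invertible and indefinite. A function is *Morse* if its Hessian is invertible at every critical point.

We use two published results. The first rests on [5, 15].

**Fact A.1** ([11, Theorems 2 and 6]). *Let $F$ be a $C^1$ map from a smooth manifold to itself, with $DF$ invertible almost everywhere.*

1. *Preimages of null sets under $F$ are null.*
2. *The points whose orbits converge to a fixed point at which $DF$ has an eigenvalue of modulus greater than one form a null set.*

**Fact A.2** (Method of characteristics, [4, Section 3.2]). *Let $H(x,q)$ be smooth near $(0,\bar q)\in\mathbb R^2\times\mathbb R^2$, with $H=0$ and $\partial H/\partial q_2\ne0$ at that point. Then $H(x,\nabla f_1(x))=0$ has a smooth solution near $0$ with $f_1(w,0)=\bar q_1w$ and $\nabla f_1(0)=\bar q$.*

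## B Proofs

### B.1 AdaGrad counterexamples

Decreasing $L$ only strengthens the claims, so we assume $\alpha L\le1$. We start with a simple convergence lemma.

**Lemma B.1.** *Let $W:\mathbb R\to\mathbb R$ have a unique minimizer $w^\star$ and satisfy $0\le\alpha W''\le1$. Then one-dimensional AdaGrad on $W$, with initial accumulator at least $\delta$, converges monotonically to $w^\star$.*

*Proof.* The learning rates are at most $\alpha$, so each step moves toward $w^\star$ without passing it. The gradients are therefore bounded, and the learning rates are $\Omega(t^{-1/2})$. Their sum diverges, so $W'$ must vanish at the limit. ∎

The next lemma carries out the three phases of Section 3.1. Given potentials $\varphi_0,\dots,\varphi_N$ and numbers $b_t\in[\delta,2\delta]$, set $Q_0=0$ and

$$
p_t=\varphi_t'(u_t),\qquad Q_{t+1}=Q_t+p_t^2,\qquad u_{t+1}=u_t-\frac{\eta p_t}{\sqrt{b_t+Q_{t+1}}}. \tag{3}
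$$

**Lemma B.2.** *Fix $h>0$ with $\alpha h\le1/2$. For $a>0$, let $N=\lceil a^{-1/2}\rceil$ and $\beta=a^3$. If $a$ is small enough, there are numbers $m,u^\star,\beta^\star=O(a^3)$ and a smooth function $\rho$ near $0$, with $\rho(0)=\rho'(0)=\rho''(0)=0$, such that the following holds. For the potentials*

$$
\varphi_0(u)=\beta u+\tfrac h2u^2,\qquad \varphi_t(u)=\tfrac h2(u-m)^2\quad(1\le t<N),\qquad \varphi_N(u)=\beta^\star u+\rho(u-m),
$$

*every $u_0$ sufficiently close to $0$ gives*

$$
|u_t-m|\le|u_0|\quad(1\le t\le N),\qquad u_{N+1}=u^\star .
$$

*Proof.* We regard all quantities as functions of $s=u_0$.

*Record.* We have $p_0=\beta+hs$. Define $m=u_1(0)$, so that $|m|\le\alpha\beta$. Since

$$
u_1'(s)=1-\frac{\eta h\,b_0}{(b_0+p_0^2)^{3/2}}\in[\tfrac12,1),
$$

we obtain $|u_1-m|\le|s|$.

*Contract.* For $1\le t<N$,

$$
u_{t+1}-m=\Big(1-\frac{\eta h}{\sqrt{b_t+Q_{t+1}}}\Big)(u_t-m).
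$$

The factor lies in $[\frac12,1)$, which proves the first claim. At $s=0$ we have $p_t=0$ for $1\le t<N$, and $Q_t=\beta^2$ for $1\le t\le N$. For small $a$ we have $b_t+\beta^2\le4\delta$, and hence

$$
0<D:=u_N'(0)\le(1-\alpha h/2)^{N-1},\qquad Q_N'(0)=2\beta h .
$$

In particular, $D=o(\beta^2)$ as $a\to0$.

*Cancel.* Let $u^\star=m-y$, where $y\in(-\beta,0)$ is to be chosen. Put

$$
Y(s)=u_N(s)-u^\star,\qquad B(s)=b_N+Q_N(s),\qquad P(s)=\frac{Y\sqrt B}{\sqrt{\eta^2-Y^2}}.
$$

Then $\eta P/\sqrt{B+P^2}=Y$. Thus $p_N=P(s)$ implies $u_{N+1}=u^\star$. Differentiating gives

$$
\sqrt{B(0)}\,(\eta^2-y^2)^{3/2}\,P'(0)=D\eta^2B(0)+\beta h\,y(\eta^2-y^2).
$$

The right side is positive at $y=0$. It is negative at $y=-\beta$ for small $a$, because $D=o(\beta^2)$. Choose $y$ so that $P'(0)=0$, and set $\beta^\star=P(0)=O(a^3)$.

Since $D>0$, the map $s\mapsto u_N(s)-m$ is a local diffeomorphism at $0$. We may therefore define $\rho$ by

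$$
\rho(0)=0,\qquad \rho'(u_N(s)-m)=P(s)-\beta^\star .
$$

Then $p_N=P(s)$, $\rho'(0)=0$, and $\rho''(0)=P'(0)/D=0$. ∎

**Proof of Counterexample 3.1.** It suffices to treat $d=2$, using the marginal of $\nu$ on the first two coordinates. Each further coordinate $z$ can be given the term $Lz^2/4$. It then evolves separately and tends to $0$ by Lemma B.1.

Write $x=(w,u)$. We choose constants in the order $R,\theta,h,a,\sigma$. The notation $O_a(\cdot)$ allows the implied constant to depend on $a$.

*Step 1: building blocks.* After a translation, there is an $R\ge1$ such that the box $[-2R,0)\times[-R,R]$ has probability at least $1-\epsilon/2$. Since $\nu$ is diffuse, there is a $\theta\in(0,1/10]$ such that every set of area at most $46R^2\theta$ has probability at most $\epsilon/2$.

Fix the following smooth functions.

- $\psi$ is $1$-periodic and equals $v^2/2$ for $|v|\le\frac12-\theta$.
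- $\chi$ is supported in $(0,1)$ and equals $1$ on $[\theta,1-\theta]$.
- $\chi_\infty$ equals $0$ on $(-\infty,0]$ and $1$ on $[\theta,\infty)$.
- $\zeta$ has compact support and equals $1$ on $[-R-1,R+1]$.
- $C$ vanishes on $[-R-1,R+1]$, tends to $\infty$ at $\pm\infty$, and satisfies $0\le C''\le L/2$.

The cutoffs $\chi,\chi_\infty,\zeta$ take values in $[0,1]$. Choose $h>0$ with $h\|\psi''\|_\infty\le L/4$; this implies $\alpha h\le1/4$. Apply Lemma B.2 with $b_t=\delta$ and a small $a$, and put $\ell=\alpha a$.

Let $W$ be smooth, with $0\le W''\le L/2$, with $W'=-a$ on $(-\infty,(N+2)\ell]$, and with a nondegenerate minimizer $w^\star$.

Take $\sigma>0$ so small that Lemma B.2 applies to all $|u_0|\le\sigma$ and $\rho$ is defined on $[-\sigma,\sigma]$. Let $\rho_\sigma$ be the $\sigma$-periodic function equal to $\rho(v)\chi(v/\sigma+\frac12)$ for $|v|\le\sigma/2$. Since $\rho$ vanishes to second order, $\|\rho_\sigma\|_{C^2}=O_a(\sigma)$. Define

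$$
\begin{aligned}
\Phi_0(u)&=\beta u+h\sigma^2\psi(u/\sigma),\\
\Phi_t(u)&=h\sigma^2\psi((u-m)/\sigma)\qquad(1\le t<N),\\
\Phi_N(u)&=\beta^\star u+\rho_\sigma(u-m),\\
\Phi_{N+1}(u)&=-h\sigma^2\psi((u-u^\star)/\sigma).
\end{aligned}
$$

Every derivative $\Phi_t'$ is $\sigma$-periodic.

*Step 2: the objective.* Set

$$
f(w,u)=W(w)+C(u)+\zeta(u)\Big[\sum_{t=0}^N\chi\big(\tfrac w\ell-t\big)\Phi_t(u)+\chi_\infty\big(\tfrac w\ell-N-1\big)\Phi_{N+1}(u)\Big]. \tag{4}
$$

The last summand is bounded, so $f$ has compact sublevel sets.

At each $w$, at most one term in the bracket is active. Its linear part contributes $O(a^3/\ell^2)=O(a)$ to the Hessian norm. Its periodic part contributes at most $L/4+O_a(\sigma)$. The Hessian of $W+C$ has norm at most $L/2$. Taking $a$ and then $\sigma$ small gives $\|\nabla^2f\|\le7L/8$.

*Step 3: good starting points.* Start in the box. While $w\le0$, the gradient is $(-a,0)$, so $u$ and its accumulator do not change. As long as $\partial_wf=-a$ at every iterate, the $k$th step in $w$ has length

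$$
\ell_k=\frac{\eta a}{\sqrt{\delta+ka^2}} .
$$

Let $K=\lceil4R/\ell\rceil$. For $k\le K+N+1$ we have $ka^2=O(a)$, and so

$$
(1-O(a))\,\ell\le\ell_k\le\ell. \tag{5}
$$

For small $a$, the clock $w$ therefore first becomes nonnegative at a time $n\le K$, with $w_n\in[0,\ell)$. Call the starting point *good* if

$$
w_n/\ell\in[2\theta,1-\theta]\qquad\text{and}\qquad u_0=j\sigma+s\ \text{ for some } j\in\mathbb Z,\ |s|\le(\tfrac12-\theta)\sigma .
$$

The first condition excludes values of $w_0$ of total length at most $3\theta\ell K\le15R\theta$. The second excludes values of $u_0$ of total length at most $8R\theta$. The bad part of the box has area at most $46R^2\theta$, so $x_0$ is good with probability at least $1-\epsilon$.

*Step 4: good trajectories converge to saddles.* If $0\le t\le N$, $w/\ell-t\in[\theta,1-\theta]$, and $|u|\le R+1$, then

$$
\nabla f(w,u)=(-a,\Phi_t'(u)).
$$

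By induction, for $0\le t\le N+1$ a good trajectory has the following two properties.

- We have $w_{n+t}/\ell-t\in[\theta,1-\theta]$. Indeed, by (5), this quantity decreases by a total of $O(Na)$, which is less than $\theta$ for small $a$.
- The value $u_{n+t}-j\sigma$ is the $t$th iterate of (3) started at $s$. Indeed, the bound in Lemma B.2 keeps these iterates where $\Phi_t'$ agrees with $\varphi_t'$. It also gives $|u_{n+t}|<R+1$.

Consequently,

$$
u_{n+N+1}=j\sigma+u^\star,\qquad (N+1+\theta)\ell\le w_{n+N+1}<w^\star .
$$

On the region $w\ge(N+1+\theta)\ell$, $|u|\le R+1$, we have $f=W(w)+\Phi_{N+1}(u)$. At $u=j\sigma+u^\star$ we have $\Phi_{N+1}'=0$ and $\Phi_{N+1}''=-h$. Hence $u$ never moves again, and $w$ increases to $w^\star$ by Lemma B.1. The limit has Hessian $\mathrm{diag}(W''(w^\star),-h)$.

*Step 5: the Morse property.* For $w\le(N+2)\ell$,

$$
\partial_wf=-a+O(a^2)+O_a(\sigma)\le-a/2 .
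$$

For larger $w$, we have $f=W(w)+V(u)$, where $V=C+\zeta\Phi_{N+1}$ has a compact critical set. The finitely many points $j\sigma+u^\star$ used in Step 4 are nondegenerate critical points of $V$.

By the density of Morse functions, there is a smooth, compactly supported, arbitrarily $C^2$-small function $v$ that vanishes near these points and makes $V+v$ Morse. Add $\chi_\infty(w/\ell-N-1)\,v(u)$ to $f$. The resulting function is Morse and $L$-smooth, and the good trajectories are unchanged. ∎

**Proof of Counterexample 3.2, scalar case.** Use (4) with $R=1$ and $\theta=1/10$, but apply Lemma B.2 with $b_t=\delta+(t+1)a^2$. These numbers lie in $[\delta,2\delta]$ for $t\le N$ and small $a$. Start from the open set

$$
2\theta<w_0/\ell<1-\theta,\qquad |u_0|<(\tfrac12-\theta)\sigma .
$$

The scalar accumulator used at step $t$ is $b_t+Q_{t+1}$, exactly as in (3). For small $a$ and $\sigma$ we have $Q_{N+1}\le a$, so the steps in $w$ satisfy (5). Step 4 now applies with $n=j=0$. ∎

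**Proof of Counterexample 3.2, full-matrix case.** We first construct a hypersurface of states $(x_1,G_1)$ that converge to a saddle. We then modify the objective near the origin so that the first step always lands on that hypersurface.

*Step 1: a reference trajectory.* Let $T$ be a large integer, to be fixed in Step 4, and put $\bar w_T=\sum_{k=1}^T\eta/\sqrt{\delta+k}$. Choose a smooth $W$ with $0\le W''\le L/2$, with $W(w)=-w$ for $w\le\bar w_T+1$, and with a nondegenerate minimizer $w^\star$. With $C,\chi_\infty,\zeta$ as in the scalar case, set

$$
f_0(w,u)=W(w)+C(u)-\tfrac h2\,\chi_\infty(w-\bar w_T)\,\zeta(u)\,u^2 .
$$

For small $h>0$, this function is $(3L/4)$-smooth and has compact sublevel sets. The point $x^\star=(w^\star,0)$ is a nondegenerate saddle.

Started at the origin, AdaGrad on $f_0$ produces iterates $(\bar w_t,0)$ and accumulators $\mathrm{diag}(A_t,\delta)$, which do not depend on $h$. By Lemma B.1, $\bar w_t$ increases to $w^\star$. By Proposition 4.1, $A_t$ converges. Define

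$$
a_t=-W'(\bar w_t),\qquad h_t=h\,\chi_\infty(\bar w_t-\bar w_T),
$$

$$
\lambda_t=1-\frac{\eta W''(\bar w_t)}{\sqrt{A_{t+1}}},\qquad k_t=\frac{\eta a_t}{\sqrt{\delta A_{t+1}}\,\big(\sqrt\delta+\sqrt{A_{t+1}}\big)} .
$$

Then $\lambda_t\to\lambda\in(0,1)$. Fix $\lambda<\tau_0<\tau<1$, so that $w^\star-\bar w_t$, $a_t$ and $k_t$ are $O(\tau_0^t)$.

For $t\le T$ we have $a_t=1$, $h_t=0$ and $A_{t+1}=\delta+t+1$. In this range $k_t$ is of order $1/t$, and hence

$$
\sum_{t=1}^Tk_t\to\infty\quad\text{as }T\to\infty. \tag{6}
$$

*Step 2: the hypersurface.* Let $X$ be the Banach space of real sequences with norm $\sup_{t\ge1}\tau^{-t}|v_t|$. Given parameters $(w,G)$, we seek a sequence $(x_t-x^\star)_{t\ge1}\in X^2$ that satisfies (1) for $f_0$ and all $t\ge1$, with $w_1=w$ and $G_1=G$.

The residuals of these equations define a smooth map into $\mathbb R\times X^2$. To see this, write $\nabla f_0(x)=M(x)(x-x^\star)$ with $M$ smooth. The map is then built from smooth functions applied termwise to bounded sequences, products, and partial sums of geometrically decaying sequences.

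Let $S_t$ be the off-diagonal entry of $G_t$. At $\mathrm{diag}(A,\delta)$, the derivative of the off-diagonal entry of $G^{-1/2}$ with respect to $S$ is $-1/\big(\sqrt{\delta A}(\sqrt\delta+\sqrt A)\big)$. The linearization at the reference trajectory therefore splits into two blocks:

$$
\Delta w_{t+1}=\lambda_t\Delta w_t-\frac{\eta a_t}{2A_{t+1}^{3/2}}\Delta A_{t+1},\qquad \Delta A_{t+1}=\Delta A_t-2a_tW''(\bar w_t)\Delta w_t, \tag{7}
$$

$$
\Delta u_{t+1}=\Lambda_t\Delta u_t-k_t\Delta S_t,\qquad \Delta S_{t+1}=\Delta S_t+a_th_t\Delta u_t. \tag{8}
$$

Here $\Lambda_t=1+h_t(\alpha-a_tk_t)$. Since $a_t^2\le A_{t+1}$, we have $a_tk_t\le\alpha$ and $\Lambda_t\ge1$. We check that both blocks are invertible when the parameters are held fixed.

For (7), the map $\Delta w\mapsto\big(\Delta w_1,(\Delta w_{t+1}-\lambda\Delta w_t)_t\big)$ is an isomorphism from $X$ to $\mathbb R\times X$, because $\lambda<\tau$. The remaining terms send the unit ball to sequences that are uniformly $o(\tau^t)$, so they form a compact operator. The full operator is injective because it is a forward recursion. It is therefore invertible by the Fredholm alternative.

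For (8), the map $\Delta u\mapsto(\Lambda_t\Delta u_t-\Delta u_{t+1})_t$ has the inverse

$$
(\mathcal Pv)_t=\sum_{s\ge t}\frac{v_s}{\Lambda_t\cdots\Lambda_s},\qquad\|\mathcal P\|\le\frac1{1-\tau}.
$$

The remaining term $\Delta u\mapsto\big(k_t\sum_{1\le s<t}a_sh_s\Delta u_s\big)_t$ has norm $O(h)$. For small $h$, the block is invertible by a Neumann series.

The implicit function theorem now gives a smooth function $U(w,G)$ near the reference parameters. AdaGrad on $f_0$, started from $x_1=(w,U(w,G))$ and $G_1=G$, converges to $x^\star$ and stays uniformly close to the reference trajectory.

The only parameter that enters (8) is $S_1$, so all other partial derivatives of $U$ vanish at the reference point. For $\Delta S_1=1$, every term of the Neumann series is nonnegative, and the first term is $\mathcal Pk$. Since $\Lambda_t=1$ for $t\le T$,

$$
r:=\frac{\partial U}{\partial S}\ge\sum_{t=1}^Tk_t. \tag{9}
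$$

*Step 3: the first step.* A first step from $x=(w,u)$ with gradient $q$ gives

$$
G_1=\delta I+qq^\top,\qquad (w_1,u_1)=x-\frac{\eta q}{\sqrt{\delta+\|q\|^2}} .
$$

Define $H(x,q)=u_1-U(w_1,G_1)$. At $x=0$ and $q=(-1,0)$,

$$
H=H_w=H_{q_1}=0,\qquad H_u=1,\qquad H_{q_2}=r':=r-\frac{\eta}{\sqrt{\delta+1}} .
$$

By (6) and (9), $r'\to\infty$ as $T\to\infty$, whatever the later choices of $W$ and $h$.

Fact A.2 gives a smooth $f_1$ near the origin with $H(x,\nabla f_1(x))=0$, $f_1(w,0)=-w$, and $\nabla f_1(0)=(-1,0)$. Differentiating these equations gives $\nabla^2f_1(0)=\mathrm{diag}(0,-1/r')$. Thus

$$
f_1-f_0=-\frac{u^2}{2r'}+O(\|x\|^3).
$$

*Step 4: gluing.* Let $\xi$ be a smooth function supported in the unit disc and equal to $1$ near the origin. Set

$$
f=f_0+\xi(x/\sigma)\,(f_1-f_0).
$$

The Hessian of the added term has norm at most $K_\xi/r'+O(\sigma)$, where $K_\xi$ depends only on $\xi$. Choose $T$ so that $K_\xi/r'\le L/8$. Then choose $W$ and $h$, and finally take $\sigma<\bar w_1/2$ small. The function $f$ is $L$-smooth and has compact sublevel sets.

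For every $x_0$ sufficiently near the origin, the first step satisfies $u_1=U(w_1,G_1)$. All later iterates have $w_t>\bar w_1/2$, where $f=f_0$. Hence $x_t\to x^\star$. ∎

### B.2 AdaGrad basic behaviour

**Proof of Proposition 4.1.** Under either hypothesis, $f$ is $L$-smooth for some $L$ on a convex set containing the iterates. Therefore

$$
f(x_{t+1})\le f(x_t)-\eta\,g_t^\top G_{t+1}^{-1/2}g_t+\tfrac{L\eta^2}2\,g_t^\top G_{t+1}^{-1}g_t .
$$

Let $\kappa=1/d$ for the scalar variant and $\kappa=1$ otherwise. For every real $p$,

$$
g_t^\top G_{t+1}^pg_t=\kappa\,\mathrm{tr}\big(G_{t+1}^p(G_{t+1}-G_t)\big).
$$

Using $G_{t+1}^{-1/2}\preceq G_t^{-1/2}$ and $1-s\le-\log s$, respectively, we obtain

$$
\begin{aligned}
\mathrm{tr}\big(G_{t+1}^{-1/2}(G_{t+1}-G_t)\big)&\ge\mathrm{tr}\,G_{t+1}^{1/2}-\mathrm{tr}\,G_t^{1/2},\\
\mathrm{tr}\big(G_{t+1}^{-1}(G_{t+1}-G_t)\big)&\le\log\det G_{t+1}-\log\det G_t .
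\end{aligned}
$$

It follows that

$$
f(x_t)+\kappa\Big(\eta\,\mathrm{tr}\,G_t^{1/2}-\tfrac{L\eta^2}2\log\det G_t\Big)
$$

is nonincreasing. The function $s\mapsto\eta\sqrt s-\frac{L\eta^2}2\log s$ is bounded below on $(0,\infty)$ and tends to $\infty$ with $s$. Thus $f(x_t)$ is bounded above, which proves the second claim.

If the iterates are bounded, then $f(x_t)$ is also bounded below, so $G_t$ is bounded. Being nondecreasing, $G_t$ converges in $\mathcal G$. Its increments $\Pi(g_t)$ tend to zero, and so does $g_t$. ∎

The next lemma is the analogue for AdaGrad of the fact that AutoGD preserves diffuse distributions [16].

**Lemma B.3.** *The map $F:(x_t,G_t)\mapsto(x_{t+1},G_{t+1})$ is $C^1$ on $\mathbb R^d\times\mathcal G$, and $DF$ is invertible almost everywhere.*

*Proof.* The map $F$ is the composition of

$$
(x,G)\mapsto\big(x,\,G+\Pi(\nabla f(x))\big)\qquad\text{and}\qquad(x,G)\mapsto\big(x-\eta G^{-1/2}\nabla f(x),\,G\big).
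$$

Both are $C^1$ with block triangular Jacobians. Hence

$$
\det DF(x,G)=\det\Big(I-\eta\big(G+\Pi(\nabla f(x))\big)^{-1/2}\nabla^2f(x)\Big).
$$

For fixed $x$, this is a real analytic function of $G$ on the connected open set $\mathcal G$. It tends to $1$ along $G=sI$ as $s\to\infty$, so its zero set is null. Fubini's theorem completes the proof. ∎

### B.3 Diffuse accumulators

**Proof of Theorem 4.2.** Suppose that $x_t$ converges to a strict saddle $x^\star$. By Proposition 4.1, $(x_t,G_t)$ converges to a point $(x^\star,G_\infty)$, which is a fixed point of $F$. Since $\nabla f(x^\star)=0$ and $\Pi$ is quadratic,

$$
DF(x^\star,G_\infty)=\begin{pmatrix}I-\eta G_\infty^{-1/2}\nabla^2f(x^\star)&0\\0&I\end{pmatrix}.
$$

The matrix $G_\infty^{-1/2}\nabla^2f(x^\star)$ is similar to $G_\infty^{-1/4}\nabla^2f(x^\star)G_\infty^{-1/4}$. The latter has a negative eigenvalue by Sylvester's law of inertia. Thus $DF$ has an eigenvalue greater than one. Lemma B.3 and Fact A.1 show that the initial states of all such trajectories form a null set. ∎

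**Proof of Corollary 4.3.** By Proposition 4.1, the iterates are bounded and $g_t\to0$. Hence $x_{t+1}-x_t\to0$, and the limit points form a nonempty connected set of critical points. Since the critical points are isolated, the iterates converge. By Theorem 4.2, the limit is almost surely not a strict saddle, so it is a local minimum. ∎

### B.4 Diffuse grids

**Proof of Theorem 4.4.** Every step applies one of the countably many maps

$$
F_k(x)=x-\gamma D_k\nabla f(x),\qquad D_k=\mathrm{diag}(c^{k_1},\dots,c^{k_d}),\quad k\in\mathbb Z^d .
$$

For fixed $x$ and $k$, the determinant $\det DF_k(x)$ is a polynomial in $\gamma$ with constant term $1$. By Fubini's theorem, for almost every $\gamma$, every $DF_k$ is invertible almost everywhere. Fix such a $\gamma$.

As in the proof of Theorem 4.2, $DF_k$ has an eigenvalue greater than one at every strict saddle. By Fact A.1, the set $\mathcal N_k$ of points whose $F_k$-orbits converge to a strict saddle is null. Let $\mathcal N$ be the union of the sets $\mathcal N_k$ and all their preimages under finite compositions of the maps $F_j$. By Fact A.1 again, $\mathcal N$ is a countable union of null sets.

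It remains to show that convergent proposals give eventually constant learning rates. Fix a coordinate. From some time on, $\log_c\hat\gamma_{t,i}$ is at distance less than $1/4$ from its limit. If $\gamma_{t,i}$ changes after that time, its logarithm lands at distance less than $3/4$ from the limit. Every later proposal then satisfies $c^{-1}<\hat\gamma_{s,i}/\gamma_{t,i}<c$, so the rate never changes again.

The trajectory thus eventually follows a single map $F_k$. If it converges to a strict saddle, then $x_0\in\mathcal N$. ∎

**Proof of Corollary 4.5.** Suppose that $x_t$ converges. By Theorem 4.4, it suffices to show that each nondecreasing sequence $v_{t,i}$ is bounded.

Group the coordinates into blocks $J$ that share an accumulator. There is one block in the scalar case, and there are $d$ blocks in the diagonal case. Then $v_{t,J}-v_{t-1,J}=\omega_t\|g_{t,J}\|^2$, and $\gamma_{t,J}$ is within a factor $c$ of $r_t/\sqrt{v_{t,J}}$. For a smoothness constant $L$ on a ball containing the iterates,

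$$
f(x_{t+1})\le f(x_t)-\sum_J\gamma_{t,J}\Big(1-\frac{L\gamma_{t,J}}2\Big)\|g_{t,J}\|^2 .
$$

If $v_{t,J}$ is bounded, the terms of block $J$ are absolutely summable over $t$. If instead $v_{t,J}\to\infty$, then $\gamma_{t,J}\to0$. In that case the terms of block $J$ are eventually at least a positive constant times

$$
\frac{v_{t,J}-v_{t-1,J}}{\sqrt{v_{t,J}}}\ge\sqrt{v_{t,J}}-\sqrt{v_{t-1,J}},
$$

whose sum diverges. An unbounded block would therefore force $f(x_t)\to-\infty$, contradicting the convergence of $x_t$. ∎
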